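# The $2^n$ Barrier in Partitioned Combinatorial Optimization Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partitioned combinatorial optimization game, each of $n$ agents owns part of a graph. Chen, Hatschka, and Simola verify core stability in spanning tree and matching games, and decide core existence in matching games, by enumerating all $2^n$ coalitions. We study how far this can be improved.

For spanning tree games with at most $c$ vertices per agent, we give a randomized verification algorithm with running time $O^*((2-\varepsilon_c)^n)$, where $\varepsilon_c>0$. It allows arbitrary non-negative weights. Under the Strong Exponential Time Hypothesis (SETH), no saving independent of $c$ is possible. The same lower bound holds for verification and existence in matching games.

For vertex cover games, we solve both problems in time $O^*(2^k)$, where $k$ is the cost of the grand coalition. Under SETH, this base is optimal for verification.

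## 1 Introduction

*Partitioned Combinatorial Optimization Games* (PCOGs), introduced by Chen, Hatschka, and Simola [4], model organizations that each control several vertices or edges of a graph. A coalition is evaluated by solving an optimization problem on everything its members own. The two basic questions are *Core Stability Verification* (CV) and *Core Stability Existence* (CE).

Chen et al. consider two parameters: the number $n$ of agents and the maximum agent size $c_{\max}$. Their fixed-parameter algorithms, for spanning tree and matching games, inspect all $2^n$ coalitions [4, Section 5]. These algorithms use no property of spanning trees or matchings except that they can be computed efficiently. They also do not benefit from small agents. We ask whether either fact can be exploited.

**Main Contributions.**

- **Spanning trees.** For every fixed bound on $c_{\max}$, a randomized algorithm solves CV exponentially faster than enumeration (Theorem 2). Under SETH, the saving in the base must tend to zero as the bound grows, even for weights in $\{1,2\}$ (Theorem 1). Together, these two theorems are our main result.
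- **Matchings.** The same lower bound holds for CV and CE, even on disjoint unions of stars and triangles (Theorem 3). Hence, under SETH and without a bound on $c_{\max}$, all three enumeration algorithms of [4] have the optimal base.
- **Vertex covers.** Here CV and CE are hard even for constant $n$ or $c_{\max}$, and [4] asks for further parameters that give tractability. The cost $k$ of the grand coalition is such a parameter (Theorem 4). Under SETH, our base is optimal for CV (Theorem 5).

| Game | Problem | Upper bound | Impossible under SETH |
|---|---|---|---|
| MinST, $c_{\max}\le c$ | CV | $(2-\varepsilon_c)^n$, randomized **[T2]** | $(2-\varepsilon)^n$ for all $c$ **[T1]** |
| MaxMatch, $c_{\max}\le c$ | CV, CE | $2^n$ [4] | $(2-\varepsilon)^n$ for all $c$ **[T3]** |
| MinVC | CV, CE | $2^k$ **[T4]** | $(2-\varepsilon)^k$ for CV **[T5]** |

*Table 1: Overview, omitting polynomial factors. New results are marked in bold.*

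**Related Work.** For spanning tree games, CV is coNP-complete already when $c_{\max}=1$ [7], while the core is never empty [4]. Dvořák et al. [6] study the unpartitioned verification problem from a parameterized perspective. The related Steiner tree problem can be solved faster than by enumerating vertex subsets [8], but it does not require an agent's vertices to enter together. For partitioned matching games, Benedek et al. [3] show that CV and CE are polynomial for $c_{\max}\le2$ and coNP-hard for $c_{\max}=3$. We know of no earlier improvement on $2^n$ for partitioned spanning tree games, and of no earlier tight bound on the base for these games.

Several of our ideas have precedents. Fixing the number of false variables in each block comes from Cygan et al. [5]. The first half of our algorithm resembles the forced variables of Paturi, Pudlák, and Zane [13] and Schuler's width reduction [15]. The second half is inspired by the percolation principle that two large clusters rarely meet at a given site [1]. It also uses the forest decomposition of Nagamochi and Ibaraki [12].

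**Paper Outline.** Section 2 gives definitions and the source problem for two of our reductions. Sections 3–5 treat the three games. Section 6 lists open questions.

## 2 Preliminaries

The notation $O^*$ hides factors polynomial in the input size. Input numbers are rational, and $\alpha(S)=\sum_{i\in S}\alpha_i$.

### 2.1 Games and Core Stability

Let $N$ be a set of $n$ agents. Each owns between $1$ and $c_{\max}$ items of a graph $G=(V,E)$. If the items are vertices, agent $i$ owns $V_i$, and $V_S=\bigcup_{i\in S}V_i$.

- In **PCOG-MinST**, $G$ is complete with edge weights $\omega\ge0$. The agents partition $V\setminus\{s\}$, where $s$ is the supply node. The number $\operatorname{cost}(S)$ is the minimum weight of a spanning tree of $G[V_S\cup\{s\}]$.
- In **PCOG-MaxMatch**, the agents partition $V$. The value $\nu(S)$ is the size of a maximum matching of $G[V_S]$.
- In **PCOG-MinVC**, the agents partition $E$. The number $\operatorname{cost}(S)$ is the size of a minimum vertex cover of the edges owned by $S$.

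A coalition $S$ *blocks* an allocation $\alpha\ge0$ if $\operatorname{cost}(S)<\alpha(S)$, or, for matchings, if $\nu(S)>\alpha(S)$. The allocation is *core-stable* if $\alpha(N)$ equals the cost or value of $N$ and no coalition blocks it. CV asks whether a given allocation is core-stable. CE asks whether one exists.

### 2.2 SETH and Block Instances

We use SETH [10] in its randomized form: for every $\varepsilon>0$ there is a $q$ such that no bounded-error algorithm solves $q$-SAT on $m$ variables in time $O^*((2-\varepsilon)^m)$.

The *sparsification lemma* [10, 11] states the following. For all $q$ and $\delta>0$, a $q$-CNF formula on $m$ variables can be written, in time $O^*(2^{\delta m})$, as a disjunction of at most $2^{\delta m}$ $q$-CNF formulas on the same variables. In each of them, every variable occurs $O_{q,\delta}(1)$ times.

A *block instance* consists of:

- a set $U$ partitioned into $h\ge2$ blocks $U_1,\dots,U_h$ of size $b$;
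- integers $1\le k_j\le b$;
- a family $\mathcal A$ of non-empty subsets of $U$ that includes all $(k_j+1)$-subsets of each $U_j$.

A *solution* is a set $Y\subseteq U$ with $|Y|\ge\sum_jk_j$ that contains no member of $\mathcal A$. It necessarily has $|Y\cap U_j|=k_j$ for all $j$. We assign each member of $\mathcal A$ to a block that it meets, and write $\mathcal A_j$ for the members assigned to $U_j$. Block indices are taken modulo $h$.

**Lemma 1.** *Fix $q$ and $\delta>0$. For large $m$, satisfiability of a $q$-CNF formula on $m$ variables reduces in time $O^*(2^{\delta m})$ to a disjunction of at most $2^{\delta m}$ block instances with $|U|+4h\le(1+\delta)m$. Both $b$ and the number of members of $\mathcal A$ meeting any one block are $O_{q,\delta}(1)$.*

*Proof.* Sparsify with parameter $\delta/2$. Put the variables into $h=\lceil m/(b-1)\rceil$ blocks and pad each block to size $b$ with at least one unused variable. Try all $b^h$ choices for the numbers $k_j\ge1$ of false variables in the blocks. For a large constant $b$, we have $b^h\le2^{\delta m/2}$ and $(b+4)h\le(1+\delta)m$.

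For each clause, consider all ways of choosing $k_j$ false variables in each block $U_j$ that it touches. Whenever the choice falsifies the clause, put the set of chosen variables into $\mathcal A$. Add all $(k_j+1)$-subsets of each $U_j$. The solutions are exactly the sets of false variables of satisfying assignments with the chosen counts. Each block touches a bounded number of clauses, and each clause produces at most $2^{bq}$ sets. ∎

**Corollary 1.** *Suppose block instances reduce in polynomial time to a PCOG problem, or to its complement, with $n\le|U|+4h$. Suppose also that $c_{\max}$ is bounded in terms of $b$ and the maximum number of members of $\mathcal A$ meeting a block. Under SETH, for every $\varepsilon>0$ there is a $c$ such that the problem with $c_{\max}\le c$ has no $O^*((2-\varepsilon)^n)$ algorithm.*

*Proof.* Choose $\delta$ with $2^\delta(2-\varepsilon)^{1+\delta}<2$. Algorithms for all $c$ would solve $q$-SAT with this base for all $q$. ∎

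### 2.3 Structural Observations

Consider a spanning tree game, a coalition $S$, and a threshold $t\ge0$. Let $G_t[S]$ be the graph on $V_S\cup\{s\}$ formed by the edges of weight at most $t$. Its components are the *$t$-clusters* of $S$, and $\kappa_t(S)$ is their number.

In any minimum spanning tree of $S$, the edges of weight at most $t$ span every $t$-cluster. The tree therefore has $\kappa_t(S)-1$ edges heavier than $t$, and
$$\operatorname{cost}(S)=\int_0^\infty(\kappa_t(S)-1)\,dt.\tag{1}$$

The *rank* of a multigraph is the size of a maximal forest in it. Deleting edges or identifying nodes never increases the rank. Identifying nodes from pairwise different components preserves it.

## 3 Partitioned Spanning Tree Game

We first prove the lower bound. We then show that its dependence on $c_{\max}$ cannot be avoided.

**Theorem 1.** *Under SETH, for every $\varepsilon>0$ there is a $c$ such that PCOG-MinST-CV cannot be solved in time $O^*((2-\varepsilon)^n)$, even if $c_{\max}\le c$ and all weights are $1$ or $2$.*

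*Proof.* Take a block instance and let $k=\sum_jk_j$. The agents are the elements of $U$ and two agents $a_j,z_j$ per block. Every agent owns a *port*, which is a vertex joined to $s$ with weight $1$. A *demand* of agent $i$ for a set $A$ of agents is a further vertex of $i$, joined with weight $1$ to the ports of $A$. All other edges have weight $2$. We create the following demands.

- Agent $a_j$ demands $\{a_{j+1}\}$ and every $A\in\mathcal A_j$.
- Agent $z_j$ demands $\{z_{j+1}\}$ and $\{u\}$ for every $u\in U_j$.

A demand for $A$ is *met* in $S$ if $A\cap S\neq\emptyset$. By (1), $\operatorname{cost}(S)$ is $|V_S|$ plus the number of unmet demands of members of $S$.

Set $\beta_u=-1$ for $u\in U$, $\beta_{a_1}=|U|-k+1$, $\beta_{z_1}=k-1$, and $\beta_i=0$ otherwise. Let $\alpha_i=|V_i|+\beta_i/(|U|+1)$. Then $\alpha\ge0$ and $\alpha(N)=\operatorname{cost}(N)$. Since $\beta(S)\le|U|$, a coalition blocks exactly when all its demands are met and $\beta(S)>0$.

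Suppose $S$ blocks. If $S$ contained some $z_j$, it would contain all of them and all of $U$, giving $\beta(S)\le0$. So $S$ contains no $z_j$. It must then contain $a_1$, and hence every $a_j$. Thus $S$ meets every member of $\mathcal A$ and $|S\cap U|\le|U|-k$, so $U\setminus S$ is a solution.

Conversely, if $Y$ is a solution, then $(U\setminus Y)\cup\{a_1,\dots,a_h\}$ blocks. Corollary 1 completes the proof. ∎

**Theorem 2.** *For every $c$ there are an $\varepsilon_c>0$ and a randomized $O^*((2-\varepsilon_c)^n)$ algorithm that, given a PCOG-MinST instance with $c_{\max}\le c$ and a vector $\alpha$, finds a coalition minimizing $\operatorname{cost}(S)-\alpha(S)$ with probability at least $2/3$. In particular, CV for these instances can be solved in this time with one-sided error.*

The proof occupies the rest of this section. Consider the spanning tree of an optimal coalition. If many of its agents affect only small clusters, their membership can be deduced without guessing. Otherwise, the coalition contains many long, thin clusters. An exploration of such a cluster never dies out, and knowing this saves information at every step.

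### 3.1 Local Agents and Separators

Fix a minimizer $S^*$ with as few agents as possible. A *sampler* is a randomized procedure, running in expected polynomial time, that declares each agent *present* or *absent*. It aborts if one of its steps is impossible. It *succeeds* if the set of present agents is $S^*$.

We give three samplers. For large $n$, at least one succeeds with probability at least $2^{-(1-\varepsilon)n}$, where $\varepsilon>0$ depends only on $c$. Running each $O(2^{(1-\varepsilon)n})$ times, with a cutoff on the total time, and keeping the best coalition proves the theorem.

The first sampler declares each agent present with probability $1/3$. If $|S^*|\le n/3$, it succeeds with probability at least $(1/3)^{n/3}(2/3)^{2n/3}>2^{-0.92n}$. From now on, assume $|S^*|>n/3$. Note that $|V|\le2cn$.

**Constants.** Let $C=2^{25}c^3$, $J=36cC$, and $w_0=1$. For $j=1,\dots,J$, write $d=w_{j-1}$ and choose a multiple $w=w_j$ of $24d(d+1)$ such that
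$$w^{-4}\exp\!\big(2^{-g}L/4-40c^2C^2\big)\ge2,\qquad\text{where } g=576C(d+1),\quad L=\frac{w}{24(d+1)}.\tag{2}$$
This is possible because $g$ does not depend on $w$. Put $r=w_J$ and $M=512cr$.

**Decomposing the tree.** Let $T$ be a minimum spanning tree of $S^*$, rooted at $s$. Repeatedly take a deepest vertex whose remaining subtree has at least $M$ vertices, put it into a set $W$, and discard that subtree. Then $|W|\le2cn/M$, and each component of $T-W$ has fewer than $M$ vertices.

Consider the smallest subtree of $T$ containing $W$. Let $W'$ consist of $W$ and the vertices of degree at least three in this subtree, so $|W'|\le2|W|$. The set $W'$ cuts the subtree into at most $4cn/M$ paths, which we call *links*. Each link $Q$ has fewer than $M$ interior vertices. Let $t_Q$ be its largest edge weight.

We distinguish three kinds of agents $i\in S^*$.

- Agent $i$ is *exceptional* if she owns a vertex of $W'$ or the parent of a vertex of $W$.
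- A non-exceptional agent $i$ is a *separator* of a link $Q$ if the ends of $Q$ lie in different $t_Q$-clusters of $S^*\setminus\{i\}$. She then owns an interior vertex of $Q$.
- All other agents of $S^*$ are *local*.

At most $3|W|\le n/12$ agents are exceptional. Hence there are at least $n/8$ local agents or at least $n/8$ separators.

The path in $T$ between two vertices of $W$ is a union of links. Therefore every local agent $i$ has the following property.

**(L)** For every $t$, two vertices of $W$ in the same $t$-cluster of $S^*$ are also in the same $t$-cluster of $S^*\setminus\{i\}$.

### 3.2 Many Local Agents

**Lemma 2.** *There is a sampler that succeeds with probability at least $2^{-(1-\Omega_c(1))n}$ whenever at least $n/8$ agents are local.*

*Proof.* Put $D=cM$. Choose a multiple $K$ of $4$ so large that $\xi=2^{-K/4}$ and $\gamma=1/(2DK)$ satisfy
$$(K+1)^D\le1/\xi\qquad\text{and}\qquad4c\xi\le\gamma/32.$$
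The *list* of a vertex $u$ orders the agents by the least weight of an edge from $u$ to one of their vertices. The owner of $u$, if any, comes first.

The sampler starts with $Z=\emptyset$ and has three steps.

1. Process the vertices $u$ in a fixed order. With probability $1-\xi$, move to the next vertex. Otherwise, add to $Z$ the first $K$ agents of the list of $u$ that are outside $Z$. Declare a uniformly random subset of at most $D$ of them present and the others absent, and repeat with the same $u$.
2. Put each agent outside $Z$ into a set $F$ independently with probability $\gamma$. Declare the agents outside $Z\cup F$ by fair coins. Let $S_0$ be the set of agents now present.
3. Declare every $i\in F$ who passes the test below present. Declare the rest of $F$ by fair coins.

*The test for $i$.* Call a $t$-cluster of $S_0$ *closed* if no edge of weight at most $t$ joins it to $V_{F\setminus\{i\}}$. Form a multigraph $H_t$ from the edges of weight at most $t$ that join $V_i$ to $V_i\cup V_{S_0}\cup\{s\}$. Contract each closed cluster to its own node, and contract all other clusters together to one node. Agent $i$ passes if
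$$\int_0^\infty\big(|V_i|-\operatorname{rank}H_t\big)\,dt<\alpha_i.$$
The integrand changes only at edge weights and vanishes beyond the largest one, so the test takes polynomial time.

For the next two claims, assume Steps 1 and 2 agree with $S^*$, so $S_0=S^*\setminus F$. Let $S=S^*\setminus\{i\}$. Form $H_t^*$ from the edges of $G_t[S\cup\{i\}]$ incident to $V_i$ by contracting each $t$-cluster of $S$. By (1),
$$\operatorname{cost}(S\cup\{i\})-\operatorname{cost}(S)=\int_0^\infty\big(|V_i|-\operatorname{rank}H_t^*\big)\,dt.\tag{3}$$
By the choice of $S^*$, this number is less than $\alpha_i$ if and only if $i\in S^*$.

**Claim 2.1.** *Every agent who passes the test belongs to $S^*$.*

Closed clusters are also $t$-clusters of $S$. Thus, up to isolated nodes, $H_t$ arises from $H^*_t$ by deleting edges and identifying nodes. Its rank is no larger, so the integral in the test is at least (3). ⋄

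Let $B_u$ be the longest prefix of the list of $u$ that contains at most $D$ agents of $S^*$. For a local agent $i$, let $X_i$ consist of the components of $T-W$ that meet $V_i$, together with the $T$-neighbors of $V_i$ in $W$. Since $i$ is not exceptional, each of her vertices has at most one such neighbor. Hence $|X_i|\le D$.

**Claim 2.2.** *A local agent $i\in F$ passes the test if no other agent of $F$ lies in $\bigcup_{u\in X_i}B_u$.*

Fix $t$. Let $E_t$ be the edges of $T$ of weight at most $t$ that are incident to $V_i$. They have full rank in $H_t^*$, because $T$ spans every $t$-cluster of $S^*$ using edges of weight at most $t$. Their ends outside $V_i$ lie in $X_i$, and hence in $V_{S_0}\cup\{s\}$.

Let $R$ be a $t$-cluster of $S$ that meets $E_t$ and avoids $W$. From any vertex of $R$, a path of $T$ with weights at most $t$ leads to $V_i$. It stays in $R$ until it first reaches $V_i$. Therefore $R\subseteq X_i\setminus V_i$, and $|R|<D$.

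An agent of $S^*$ with an edge of weight at most $t$ to some $u\in R$ either is $i$ or owns a vertex of $R$. There are at most $D$ such agents. Hence $B_u$ contains the owner of $u$ and *every* agent with an edge of weight at most $t$ to $u$. By the hypothesis, $R$ is a closed cluster of $S_0$.

Now restrict $H_t^*$ to $E_t$ and identify all clusters that meet $W$. By (L), these clusters lie in different components, so the rank is unchanged. By the preceding paragraph, the resulting multigraph also arises from $H_t$ by deleting edges and identifying nodes. Thus $\operatorname{rank}H_t\ge\operatorname{rank}H_t^*$ for all $t$, and $i$ passes by (3). ⋄

Consider the run of Step 1 that stays at $u$ exactly while $|B_u\setminus Z|\ge K$ and makes only correct declarations. Each batch lies in $B_u$, so it contains at most $D$ agents of $S^*$. This run has probability at least
$$(1-\xi)^{|V|}\big(\xi(K+1)^{-D}\big)^{|Z|/K}\ge2^{-4c\xi n-|Z|/2}.$$
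Afterwards, $|B_u\setminus Z|<K$ for every $u$. By Claim 2.2, each local agent outside $Z$ lies in $F$ and passes the test for $S_0=S^*\setminus F$ with probability at least $\gamma(1-\gamma DK)=\gamma/2$.

By Claim 2.1, every agent who passes saves one coin toss. Jensen's inequality over the choice of $F$ shows that the binary logarithm of the success probability is at least
$$-4c\xi n-\frac{|Z|}2-(n-|Z|)+\frac\gamma2\Big(\frac n8-|Z|\Big)\ \ge\ -n+\frac{\gamma n}{32}.\qquad∎$$

### 3.3 Many Separators

The *ball* with center $a$ and threshold $t$ consists of the vertices within $r$ edges of $a$ in $G_t[S^*]$. The *depth* of such a vertex is its distance from $a$, counted in edges. The vertices of one depth form a *layer*. A ball is *thin* if it has at most $Cr$ vertices and all its layers $0,\dots,r$ are non-empty.

**Lemma 3.** *If there are at least $n/8$ separators, then there are at least $n/(Cr)$ pairwise disjoint thin balls.*

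*Proof.* Assign each separator to one link that she separates. Call a link *rich* if it receives at least $8r$ separators. The other links receive at most $8r\cdot4cn/M=n/16$ in total, and each link receives fewer than $M$. So at least $n/(16M)$ links are rich.

Every path in $G_{t_Q}[S^*]$ between the ends of a rich link $Q$ visits a vertex of each of its separators. Hence the two balls with threshold $t_Q$ centered at these ends have no empty layer. Process all these balls by non-decreasing threshold, and select a ball if it is disjoint from those already selected. Let $\mu$ be the number selected.

Each end of a rich link $Q$ is within $2r$ edges of a selected center in $G_{t_Q}[S^*]$. Extend $Q$ along two such paths to a walk $\pi_Q$ between selected centers. This walk has at most $2M$ vertices, and its weights are at most $t_Q$. At least $4r$ of the separators assigned to $Q$ own no vertex on the two extensions. Removing any one of them disconnects the ends of $\pi_Q$ in $G_{t_Q}[S^*]$.

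The *load* of an agent is the number of walks $\pi_Q$ that visit one of her vertices. Among the separators just described for $Q$, let $i_Q$ have the least load. The total load is at most $2M$ per rich link, and different links have different assigned separators. So the average load of $i_Q$ is at most $2M/(4r)=256c$. Consequently, $i_Q$ has load at most $\Lambda=512c$ for at least $n/(32M)$ rich links.

Regard the walks of these links as edges of a multigraph on the $\mu$ centers, giving $\pi_Q$ weight $t_Q$. Remove a minimum spanning forest $\Lambda$ times. Suppose some $\pi_Q$ remains. Each removed forest joins its ends using edges of weight at most $t_Q$. Agent $i_Q$ lies on at most $\Lambda-1$ walks other than $\pi_Q$, so one of these $\Lambda$ routes avoids her. This contradicts her choice.

Thus no edge remains, and $\Lambda\mu\ge n/(32M)$. This gives $\mu\ge n/(2^{23}c^2r)$. The selected balls are disjoint, so at least $\mu/2\ge n/(Cr)$ of them have at most $2|V|/\mu\le Cr$ vertices. ∎

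Declaring an agent may reveal several distant parts of a ball at once. We next find a scale at which this is rare.

Fix $j\in\{1,\dots,J\}$, and write $d=w_{j-1}$ and $w=w_j$. Cut the layers $0,\dots,r-1$ of each ball from Lemma 3 into *windows* of $w$ consecutive layers. A vertex is *spread* if its owner has another vertex in the same window whose depth differs by more than $d$. A window is *good* if it avoids $s$, has at most $3Cw$ vertices, and has at most $w/12$ spread vertices.

**Lemma 4.** *If there are at least $n/8$ separators and $n$ is large, then for some $j$ there are $p\ge n/(10cC^2w^2)$ good windows with pairwise disjoint sets of owners.*

*Proof.* Let $\mu'\ge n/(Cr)$ be the number of balls from Lemma 3. At most $cCr\mu'$ ordered pairs of vertices lie in the same ball and have the same owner. For some $j$, at most $cCr\mu'/J=r\mu'/36$ of these pairs have depth difference in $(w_{j-1},w_j]$. For this $j$, at most $r\mu'/36$ vertices are spread.

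There are $r\mu'/w$ windows. At most a third have more than $w/12$ spread vertices, and at most a third have more than $3Cw$ vertices. So at least $n/(3Cw)-1$ windows are good. Each shares an owner with fewer than $3cCw$ others, and a greedy choice gives the claim. ∎

**Lemma 5.** *There is a sampler that succeeds with probability at least $2^{-(1-\Omega_c(1))n}$ whenever there are at least $n/8$ separators and $n$ is large.*

*Proof.* The sampler chooses $j\in\{1,\dots,J\}$ uniformly, which determines $d,w,g,L$ as in (2). It sets $x=2^{-g}/g$ and $\theta=1-x$, and performs three steps.

1. Mark each vertex independently with probability $w^{-2}$. Pair each marked vertex with the other marked vertex to which it has the lightest edge, and abort unless this defines a pairing. Declare the owners of the marked vertices present.
2. Process the pairs $\{y,y'\}$ in a fixed order. For each, put $t=\omega(y,y')$ and perform $L$ *rounds*. In a round, take the $t$-cluster of $y$ in the coalition of currently present agents. Let $A$ be the undeclared agents joined to this cluster by an edge of weight at most $t$. Choose a non-empty $A'\subseteq A$ with probability
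$$\frac{\theta^{|A'|}}{(1+\theta)^{|A|}-1}.$$
Declare $A'$ present and $A\setminus A'$ absent.
3. Declare the remaining agents by fair coins.

The set $A'$ can be drawn by including each agent with probability $\theta/(1+\theta)$ and repeating if the result is empty.

Take $j$ and the $p$ windows from Lemma 4. For each window, take a shortest path from the center of its ball to layer $r$. Let $P$ be the subpath of $w/3$ edges that crosses the middle third of the window, and let $yy'$ be a heaviest edge of $P$.

Suppose exactly the ends of these $p$ edges are marked. Since $|V|/w^2\le20c^2C^2p$, this has probability at least
$$w^{-4p}(1-w^{-2})^{|V|}\ge\big(w^{-4}e^{-40c^2C^2}\big)^p.\tag{4}$$
The weight $t=\omega(y,y')$ is at most the threshold of the ball. So all neighbors of $y$ and $y'$ in $G_t[S^*]$ lie in their window. Step 1 therefore recovers the intended pairs.

**Claim 5.1.** *As long as all declarations agree with $S^*$, every round has $A\cap S^*\neq\emptyset$, and every agent of $A\cap S^*$ owns a vertex in the window of $y$.*

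We use induction over the pairs and rounds. Agents declared present for other pairs own no vertex in this window, because the owner sets are disjoint.

Number the layers of the window so that $y$ lies in layer $0$. Call a layer *clean* if it has no spread vertex. Put $h_0^+=1$, and let $h_{k+1}^+$ be the first clean layer above $h_k^++d$. Define $h_k^-$ symmetrically, starting from $h_0^-=-1$. At most $w/12$ layers are not clean, so for $k\le L$,
$$|h_k^\pm|\le1+L(d+1)+w/12\le w/6.$$
In particular, all these layers lie in the interior of the window.

We maintain the following invariant before round $k+1$: every present agent with a vertex in the window has one in the layers $[h_k^-,h_k^+]$. It holds for $k=0$.

By the invariant, no present agent owns a vertex in the clean layers $h_{k+1}^\pm$, since such a vertex would be spread. An edge of $G_t[S^*]$ changes the depth by at most one, and the window avoids $s$. So the current cluster of $y$ lies strictly between these two layers. Every agent of $A\cap S^*$ therefore owns a vertex in $[h_{k+1}^-,h_{k+1}^+]$, which preserves the invariant.

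One end of $P$ is at least $w/6$ layers from $y$, so $P$ leaves the current cluster. All edges of $P$ have weight at most $t$. Walking from $y$ toward that end, the first vertex outside the cluster belongs to an undeclared agent of $S^*$. This agent lies in $A$. ⋄

For every integer $q\ge1$,
$$2^{-q}\big((1+\theta)^q-1\big)=(1-x/2)^q-2^{-q}\le e^{-gx/2}.$$
Indeed, for $q\le g$ the middle expression is at most $1-2^{-g}=1-gx$, and for $q>g$ it is at most $e^{-qx/2}$.

By Claim 5.1, the correct rounds for one pair declare at most $3Cw=gL/8$ agents present. Suppose they declare $a$ agents in total. Since $\theta\ge e^{-2x}$, they all have the correct outcome with probability at least
$$2^{-a}\exp\big(gxL/2-2x\cdot gL/8\big)=2^{-a}\exp\big(2^{-g}L/4\big).$$
Each agent is declared only once. Combining this bound with (4) and (2), the sampler succeeds with probability at least $2^{-n+p}/J$. Finally, $p\ge n/(10cC^2r^2)$. ∎

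Lemmas 2 and 5 cover the two cases left in Section 3.1. This proves Theorem 2. ∎

## 4 Partitioned Matching Game

We treat verification and existence together by constructing a game with only one candidate for a core-stable allocation.

**Theorem 3.** *Under SETH, for every $\varepsilon>0$ there is a $c$ such that neither PCOG-MaxMatch-CV nor PCOG-MaxMatch-CE can be solved in time $O^*((2-\varepsilon)^n)$, even if $c_{\max}\le c$ and every component of the graph is a star or a triangle.*

*Proof.* Take a block instance. The agents are the elements of $U$ and four agents $p_j,p'_j,z_j,r_j$ per block. We describe each component by the owners of its vertices, who are always distinct. Write $\operatorname{star}(z;A)$ for a star whose center belongs to $z$ and which has one leaf for each agent in $A$.

Put $k'_1=k_1-1$, and $k'_j=k_j$ for $j>1$. For each block $j$, create:

1. for each $u\in U_j$, an edge $p_jp'_j$, a $\operatorname{star}(u;\{p_j,p'_j\})$, and a triangle $p_jz_jr_j$;
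2. $k'_j$ copies of $\operatorname{star}(z_j;\{p_j,p'_j\})$;
3. for each $A\in\mathcal A_j$, two copies of $\operatorname{star}(z_j;A\cup\{p_j\})$;
4. $\operatorname{star}(p_{j+1};\{p_j,p'_j\})$, $\operatorname{star}(p'_{j+1};\{p_j,p'_j\})$, and $\operatorname{star}(z_{j+1};\{p_j,z_j\})$.

*The only candidate.* Let $\alpha_i=\nu(N)-\nu(N\setminus\{i\})$. A single-edge component contributes $1$ to each of its two owners. Every other star contributes $1$ to the owner of its center. Triangles contribute nothing. There are equally many single edges and triangles, so $\alpha(N)=\nu(N)$.

Every core-stable allocation gives $i$ at most $\alpha_i$, as otherwise $N\setminus\{i\}$ blocks. Thus the core is non-empty exactly when $\alpha$ is core-stable.

*Blocking coalitions.* Fix a coalition $S$, and let $y_i\in\{0,1\}$ indicate that $i\notin S$. The components contribute to $\nu(S)-\alpha(S)$ as follows.

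- An edge $ab$ contributes $y_ay_b-1$.
- A triangle $abc$ contributes $1-\operatorname{maj}(y_a,y_b,y_c)$.
- A $\operatorname{star}(z;A)$ contributes $-(1-y_z)\prod_{a\in A}y_a$.

Let $Y=U\setminus S$, and let $f_j$ be the number of members of $\mathcal A_j$ contained in $Y$. Items 1–3 of block $j$ contribute
$$e_j=y_{p_j}y_{p'_j}|Y\cap U_j|-b\operatorname{maj}(y_{p_j},y_{z_j},y_{r_j})-(1-y_{z_j})\,y_{p_j}\big(k'_jy_{p'_j}+2f_j\big).$$
This is non-positive unless $p_j,p'_j\notin S$ and $z_j\in S$. In that case, the $(k_j+1)$-subsets of $U_j$ give $f_j\ge|Y\cap U_j|-k_j$, so
$$e_j\le(k_j-k'_j)+\big(|Y\cap U_j|-k_j\big)-2f_j\le(k_j-k'_j)-f_j.\tag{5}$$
Hence $S$ blocks exactly when $e_1=1$, all other $e_j$ are $0$, and item 4 contributes $0$.

Suppose $S$ blocks. Then $p_1,p'_1\notin S$ and $z_1\in S$. The first two stars of item 4 force all $p_j,p'_j$ out of $S$. The third then forces all $z_j$ into $S$, since the absence of one would propagate to $z_1$. By (5), $f_j=0$ and $|Y\cap U_j|=k_j$ for all $j$. So $Y$ is a solution.

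Conversely, if $Y$ is a solution, then removing $Y$ and all $p_j,p'_j$ from $N$ gives a blocking coalition. Corollary 1 completes the proof. ∎

## 5 Partitioned Vertex Cover Game

Let $k=\operatorname{cost}(N)$. For $R\subseteq V$, let $\operatorname{cov}(R)$ be the set of agents all of whose edges are covered by $R$. An allocation $\alpha\ge0$ has a blocking coalition exactly when $\alpha(\operatorname{cov}(R))>|R|$ for some $R$.

**Theorem 4.** *PCOG-MinVC-CV and PCOG-MinVC-CE can be solved in time $O^*(2^k)$. A core-stable allocation, if one exists, can be found in the same time.*

*Proof.* Compute a minimum vertex cover $X$ by branching on edges. Try all $2^k$ possibilities for $R_0=R\cap X$, and discard the agents with an edge inside $X\setminus R_0$. Since $V\setminus X$ is independent, each remaining agent $i$ is covered exactly when $R$ contains a specific set $R_i\subseteq V\setminus X$.

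It remains to maximize $\alpha(S)-|\bigcup_{i\in S}R_i|$ over sets $S$ of remaining agents and to compare the result with $|R_0|$. This is the selection problem, which is solvable by one minimum cut computation [2, 14].

This solves CV. It also yields a separation oracle for the core, returning violated inequalities $\alpha(S)\le|R|$. The ellipsoid method [9] finds a point of the core, or reports that it is empty, with polynomially many oracle calls. ∎

**Theorem 5.** *Under SETH, PCOG-MinVC-CV cannot be solved in time $O^*((2-\varepsilon)^k)$ for any $\varepsilon>0$.*

*Proof.* Take a $q$-CNF formula on $x_1,\dots,x_m$, and test the two constant assignments directly. For each $1\le h<m$, we build an instance with $k=m+1$ that has a blocking coalition exactly when some satisfying assignment has $|x|=h$ true variables. Write $x_A=\prod_{i\in A}x_i$.

Start with the multilinear polynomial $1-(\text{number of violated clauses})$, and modify it in three steps.

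1. The sum $\sum_{1\le|A|\le q}x_A$ has a constant value $\sigma$ when $|x|=h$. Add a multiple of $\sum_{1\le|A|\le q}x_A-\sigma$ that makes all non-constant coefficients non-negative.
2. Subtract $\Lambda(|x|-h)^2$, with $\Lambda$ so large that the result is non-positive whenever $|x|\ne h$.
3. Add a non-negative multiple of $x_1\cdots x_m$ that makes the value at the all-true assignment $0$.

The resulting function $P$ is positive exactly at the satisfying assignments with $|x|=h$. Using $x_ix_j=x_i+x_j-(x_i\vee x_j)$ in the square, we obtain
$$P(x)=\sum_{A\neq\emptyset}a_Ax_A+2\Lambda\sum_{i<j}(x_i\vee x_j)-\lambda|x|-\tau.$$
Here $a_A\ge0$, $\lambda=\Lambda(2m-2h-1)\ge0$, and $\tau=-P(0)\ge0$. For fixed $q$, this expression is computable in polynomial time.

The graph has vertices $X=\{x_1,\dots,x_m,z\}$, together with a new leaf for every pendant edge below. Choose $\eta>0$ so small that all the following shares lie in $[0,1]$, and create these agents:

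- for each $x_i$, an agent with a pendant edge at $x_i$ and share $1-\eta\lambda$;
- an agent with a pendant edge at $z$ and share $1-\eta\tau$;
- for each $a_A>0$, an agent with pendant edges at $z$ and at all $x_i$ with $i\in A$, and share $\eta a_A$;
- for each $i<j$, an agent with the edge $x_ix_j$, a pendant edge at $z$, and share $2\eta\Lambda$.

Clearly $k=m+1$. For $R\subseteq X$, let $x$ be the assignment indicated by $R$. Then $\alpha(\operatorname{cov}(R))-|R|$ equals $\eta P(x)$ if $z\in R$, and $-\eta\lambda|x|$ otherwise. Taking $R=X$ gives $\alpha(N)=k$.

Removing a leaf from an arbitrary set $R$ saves $1$ and uncovers at most one agent, whose share is at most $1$. So it suffices to consider $R\subseteq X$. Hence a blocking coalition exists exactly when $P$ is positive somewhere. ∎

## 6 Conclusion

Under SETH, the three enumeration algorithms of [4] have the optimal base when agent sizes are unrestricted. For spanning tree games, every fixed bound on the agent size permits an exponential improvement by a randomized algorithm.

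Several questions remain. Our constant $\varepsilon_c$ is extremely small, since (2) produces a tower of exponentials. We determine neither its true order nor whether randomness is needed. We also do not know whether Theorem 2 has an analogue for matching games, even for $c_{\max}=3$. Finally, it is open whether the base in Theorem 4 is optimal for core existence.
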